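# A SHORT PROOF OF COMER'S THEOREM ON STOCHASTIC APPROXIMATION WITH DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** An operator who wants the output of a process to stay at a level $Y_0$ may, after each reading $Y_n$, correct the setting $X_n$ by a multiple $a_n$ of the deviation $Y_n-Y_0$. This is the procedure of Robbins and Monro [10], except that the reading errors may be correlated and the gains $a_n$ may tend to a positive limit $a$. Comer [4] considered a response with slopes between two positive bounds, errors whose predictable part dies out in mean square, and small $a$. He gave an explicit bound for the limiting mean square error of the setting, which tends to zero with $a$.

Our purpose is to give a simpler proof of that result, explicit bound included. It is Theorem 1 of [4] and the one theorem proved there. The other two theorems of [4] are quoted from a dissertation and are not treated here.

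Sections 2 and 3 describe the process and the procedure. The theorem is stated and proved in Section 4. The proof uses one inequality comparing two runs of the procedure, followed by the expansion of one square. It also covers unbounded settings, for which [4] refers to the dissertation, and an unattainable target, which [4] states without proof. Section 5, which is not needed for the theorem, obtains by the same method a bound for $a>0$ that is attained in the linear example of Section 6.

The plan of expanding a square and conditioning $m$ steps back is Comer's. It also appears in later work on dependent data, such as that of Duchi, Agarwal, Johansson and Jordan [6] and the short inductive analysis of Mitra [9]; Chen and Maguluri [3] give a survey. These arguments compare the present setting with an *earlier* one, and so must estimate the motion in between. We compare it instead with what the *present* setting would have been without the last $m$ errors. We also keep the error-free step intact as a contraction. As a result we need no moment bounds for the readings or the increments, no random slopes, and only one cross moment where [4] has two. A restart at the target replaces the closing $\epsilon$-argument of [4], with its separate cases $a=0$ and $a>0$.

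The ingredients are familiar. Dvoretzky [7] regarded stochastic approximation as a deterministic transformation plus noise. Coupling contractions through their inputs is standard [5], as is altering one input at a time [11]. A different elementary method subtracts an averaged error sequence from the iterates; see Chandak [1] and, for correlated errors, [2]. That subtraction relies on an additive update, which is lost when the settings are truncated.

**2. The process.** The settings lie in a set $I$, which is either a bounded interval $[X_*,X^*]$ or the whole line. The readings are

$$Y_n=M(X_n)+Z_n,\qquad n=1,2,\cdots. \tag{1}$$

We make the following assumptions.

(a) There are constants $\beta_*,\beta^*$ such that, for distinct $x,x'$ in $I$,

$$0<\beta_*\le \frac{M(x)-M(x')}{x-x'}\le\beta^*. \tag{2}$$

(b) There is a point $\theta$ of $I$ with

$$M(\theta)=Y_0. \tag{3}$$

The law of the error $Z_n$ may depend on the earlier errors and on the settings up to time $n$.

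**3. The control procedure and the system.** The gains are positive constants with

$$a_n\to a\ge0,\qquad \sum_{n=1}^\infty a_n=\infty. \tag{4}$$

Let $\Pi(y)$ be the point of $I$ nearest to $y$. From a fixed $X_1$ in $I$, the procedure, called type P1 in [4], generates

$$X_{n+1}=\Pi\big(X_n-a_n(Y_n-Y_0)\big). \tag{5}$$

Write $\|U\|=(EU^2)^{1/2}$. The only restriction on the errors of the resulting system is Comer's condition, which is of the mixingale type later studied by McLeish [8].

CONDITION C1. There are numbers $\zeta_m\to0$ such that

$$\|E(Z_n\mid Z_1,\cdots,Z_{n-m})\|\le\zeta_m,\qquad n>m\ge0. \tag{6}$$

In particular $\|Z_n\|\le\zeta_0$. We put $K=X^*-X_*$ if $I$ is bounded, and $K=\zeta_0/\beta_*$ if $I$ is the line.

**4. The error of the setting when $a$ is small.**

THEOREM 1 (Comer). *Suppose that* (1)–(5) *and Condition* C1 *hold and that $a<1/\beta^*$. Then*

$$\limsup_{n\to\infty}E(X_n-\theta)^2\le\eta(a), \tag{7}$$

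$$\limsup_{n\to\infty}E(Y_n-Y_0-Z_n)^2\le(\beta^*)^2\eta(a), \tag{8}$$

*where*

$$\eta(a)=\inf_{m\ge0}\left\{\frac{a\beta_*K^2}{2}+\frac{(\beta^*K+\zeta_0)\zeta_0am+K\zeta_{m+1}}{\beta_*}+\frac{\beta^*K\zeta_0a}{\beta_*}+\frac{a\zeta_0^2}{2\beta_*}\right\}. \tag{9}$$

*Moreover $\eta(a)\to\eta(0)=0$ as $a\to0$. If $I$ is bounded and* (3) *has no solution, then* (7) *holds with $\theta=X_*$ when $M>Y_0$ on $I$, and with $\theta=X^*$ when $M<Y_0$ on $I$.*

In [4], conclusion (8) is written for the normalization $Y_0=0$. The infimum in (9) is written there as a minimum, although it need not be attained at $a=0$.

PROOF. Choose the origins so that $\theta=Y_0=0$, and let $L=\limsup\|X_n\|$. Put

$$g_n(x)=x-a_nM(x),\qquad q_n=1-a_n\beta_*.$$

Fix $m\ge0$, and take $N>m+1$ so large that $a_n\beta^*<1$ for $n\ge N$. For such $n$, the maps $g_n$ and $\Pi$ fix $0$ and have Lipschitz constants at most $q_n$ and $1$ respectively.

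Call a sequence in $I$ a *run with errors* $z_n$ if $x_{n+1}=\Pi(g_n(x_n)-a_nz_n)$ for $n\ge N$. Thus $X$ is a run with errors $Z_n$. Any two runs satisfy

$$|x_{n+1}-x'_{n+1}|\le q_n|x_n-x'_n|+a_n|z_n-z'_n|. \tag{10}$$

We use this inequality three times.

(i) Let $W$ be the run with the same errors $Z_n$ and with $W_N=0$. The norm $\|X_N\|$ is finite, because $M$ is Lipschitz and $\|Z_n\|\le\zeta_0$. So (10) and (4) give $\|X_n-W_n\|\le q_N\cdots q_{n-1}\|X_N\|\to0$. Hence $L=\limsup\|W_n\|$.

(ii) A run that starts at $0$, and whose errors have norm at most $\zeta_0$, has norm at most $K$ at all times. This is clear if $I$ is bounded. Otherwise it follows by induction on comparing with the zero run, since $q_nK+a_n\zeta_0=K$. In particular $L\le K$.

(iii) Fix $n\ge N$ and put $s_n=a_{n-m}+\cdots+a_{n-1}$, with $s_n=0$ if $m=0$. Let $W'$ be the run obtained from $W$ by replacing all errors from time $n-m$ onward by zero. Then $g_n(W'_n)$ is a function of $Z_1,\cdots,Z_{n-m-1}$, and its norm is at most $K$ by (ii). By (10) it differs from $g_n(W_n)$ by at most $\zeta_0s_n$ in norm. Therefore (6) and the Schwarz inequality give

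$$|E\,g_n(W_n)Z_n|\le K\zeta_{m+1}+\zeta_0^2s_n. \tag{11}$$

Now expand the square. By (11) and the identity $1-q_n^2=a_n\beta_*(2-a_n\beta_*)$,

$$\|W_{n+1}\|^2\le\|g_n(W_n)-a_nZ_n\|^2\le q_n^2\|W_n\|^2+(1-q_n^2)\,b_n, \tag{12}$$

where

$$b_n=\frac{2K\zeta_{m+1}+(a_n+2s_n)\zeta_0^2}{\beta_*(2-a_n\beta_*)}.$$

The right side of (12) is a weighted mean and $W_N=0$, so $\|W_n\|^2$ never exceeds $\sup_{i\ge N}b_i$. By (i), neither does $L^2$. Letting $N\to\infty$ gives

$$L^2\le\frac{2K\zeta_{m+1}+(2m+1)a\zeta_0^2}{\beta_*(2-a\beta_*)}. \tag{13}$$

Multiply (13) by $1-a\beta_*/2$ and add the inequality $a\beta_*L^2/2\le a\beta_*K^2/2$. The result is that $L^2$ is at most the expression in braces in (9), even with the terms containing $\beta^*$ deleted. This proves (7), and (8) follows from $|M(X_n)|\le\beta^*|X_n|$. As $a\to0$, the expression in braces tends to its value $K\zeta_{m+1}/\beta_*$ at $a=0$, which is arbitrarily small for large $m$. Hence $\eta(a)\to\eta(0)=0$.

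If (3) has no solution, choose the origins so that the stated endpoint is $\theta=0$ and $M(0)=0$. Then $X_{n+1}=\Pi_n(g_n(X_n)-a_nZ_n)$, where $\Pi_n(y)=\Pi(y+a_nY_0)$. The shift $a_nY_0$ points out of $I$ at $0$, so $\Pi_n(0)=0$. Also $\Pi_n$ maps into $I$ and has Lipschitz constant $1$. We used nothing else about $\Pi$, so the same proof gives (7). ∎

**5. A bound that can be attained.** Removing the errors one at a time, instead of $m$ at once, gives a bound in which neither $m$ nor $K$ appears.

THEOREM 2. *Suppose that* (1)–(5) *and Condition* C1 *hold and that $0<a<1/\beta^*$. Put $q=1-a\beta_*$. Then*

$$\limsup_{n\to\infty}E(X_n-\theta)^2\le\frac{a\zeta_0}{\beta_*(2-a\beta_*)}\Big(\zeta_0+2\sum_{j=1}^\infty q^j\zeta_j\Big). \tag{14}$$

PROOF. Keep the notation above, and put $\bar a=\sup_{i\ge N}a_i$ and $\bar q=\sup_{i\ge N}q_i$. Since $a>0$, we have $\bar q<1$.

Fix $n\ge N$. Let $U_j$ be the value taken by $g_n(W_n)$ when all errors later than $Z_{n-j}$ are replaced by zero. Then $U_1=g_n(W_n)$ and $U_{n-N+1}=0$. For $1\le j\le n-N$, the difference $U_j-U_{j+1}$ is a function of $Z_1,\cdots,Z_{n-j}$. By (10) and the Lipschitz bound for $g_n$, its absolute value is at most $\bar a\bar q^{\,j}|Z_{n-j}|$. Summing over $j$ and using (6), we obtain

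$$|E\,g_n(W_n)Z_n|\le\bar a\zeta_0\sum_{j=1}^\infty\bar q^{\,j}\zeta_j.$$

With this in place of (11), inequality (12) holds with

$$b_n=\frac{a_n\zeta_0^2+2\bar a\zeta_0\sum_{j\ge1}\bar q^{\,j}\zeta_j}{\beta_*(2-a_n\beta_*)},$$

and again $L^2\le\sup_{i\ge N}b_i$. As $N\to\infty$ we have $\bar a\to a$ and $\bar q\to q$. The power series is continuous at $q<1$ because the $\zeta_j$ are bounded, and (14) follows. ∎

**6. Numerical example.** We take the linear model of Section 11 of [4]. Let $I$ be the line, $M(x)=x$, $Y_0=0$ and $a_n=a$ with $0<a<1$. Let the errors be stationary Gaussian with mean zero, variance one and correlations $c^j$, where $0\le c<1$. They form a Markov sequence, so Condition C1 holds with $\zeta_0=1$ and $\zeta_j=c^j$. Here $K=1$, $q=1-a$ and

$$X_{n+1}=q^nX_1-a\sum_{i=0}^{n-1}q^iZ_{n-i}.$$

Therefore

$$\lim_{n\to\infty}EX_n^2=a^2\sum_{i,k\ge0}q^{i+k}c^{|i-k|}=\frac{a}{2-a}\Big(1+2\sum_{j=1}^\infty q^jc^j\Big),$$

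which is equality in (14). Table 1 compares the three bounds.

TABLE 1. *Bounds for the limiting mean square error when $a=.01$*

| Bound | $c=0$ | $c=.5$ | $c=.9$ |
|---|---|---|---|
| Comer's bound (9) | .020 | .131 | .505 |
| (13), with the best $m$ | .005 | .071 | .315 |
| (14), the exact value | .005 | .015 | .087 |
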